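\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rdet}{R_{\mathrm{det}}}

\begin{document}

\title{How much overtime does online appointment scheduling need \\ to match the offline peak?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online minimum peak appointment scheduling, items of sizes at most $1$ receive time intervals as they arrive, and the cost is the largest number of intervals sharing a point. We give the online algorithm a workday of length $b\geq 1$, keep the offline workday at length $1$, and ask how large $b$ must be for the algorithm to match the offline cost. The threshold is $\frac32$. For every $b>\frac32$, a deterministic algorithm exceeds the offline cost by at most an additive constant, while for every $b<\frac32$, even randomized algorithms have asymptotic competitive ratio above $1$. We also find the exact rate at which the guarantee deteriorates: for $b=\frac32-\delta$ and $\delta\to0^+$, the best asymptotic ratio is $1+(2+o(1))\,\delta/\ln\ln(1/\delta)$, with or without randomization. In addition, the best asymptotic ratio is exactly $\frac65$ for $\frac{21}{16}<b<\frac43$, it is at most $\frac{3}{2b}$ for $\frac43<b\leq\frac32$, and for every positive integer $k$ the threshold for ratio $\frac1k$ is $k+\frac{k}{k+1}$.
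\end{abstract}
\noindent{\bf keywords: Bin packing, appointment scheduling, online algorithms, resource augmentation}

\section{Introduction}

A clinic that fixes appointment times as requests come in needs more rooms than one that sees all requests in advance. It can pay for its lack of foresight with additional rooms, or it can stay open longer. Earlier work measures the first price. This work is about the second one.

In online minimum peak appointment scheduling (MPAS), items with sizes in $(0,1]$ are revealed one at a time. An item of size $s$ must immediately and irrevocably get an interval $[a,a+s)\subseteq[0,1)$. The \emph{load} of a point is the number of intervals containing it, and the cost, or \emph{peak}, is the maximum load. Since interval graphs are perfect, the optimal offline cost $\OPT$ is the minimum number of unit bins that can hold the items. In MPAS with \emph{day length} $b\geq1$, the online algorithm may use intervals in $[0,b)$, while $\OPT$ still refers to a day of length $1$. Unlike in bin stretching \cite{AR01}, the algorithm is not told the value of $\OPT$.

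The asymptotic competitive ratio of an algorithm is the limit superior, as $\OPT\to\infty$, of the worst ratio between its expected cost and $\OPT$. Inputs are fixed independently of the random choices. We write $R(b)$ for the infimum of this ratio over randomized algorithms with day length $b$, and $\Rdet(b)$ for the infimum over deterministic ones. Both functions are non-increasing, and $R\leq\Rdet$.

The problem is due to Escribe, Hu, and Levi \cite{EHL}, who showed that $R(1)\leq\frac32$. Smedira and Shmoys \cite{SS21} proved $\frac65\leq R(1)\leq\frac{16}{11}$. Balogh, D\'osa, Epstein, and Je\.z \cite{BDEJ} raised the lower bound to $1.2691$, using inputs in which very small items are followed by large ones, and these inputs are our starting point. Recently, Bruchhold et al.~\cite{BEMRV} proved $\Rdet(1)\leq\frac32$. Hesse et al.~\cite{HJSW} attained this ratio with a single deterministic algorithm, and showed that $R(1)\geq1.315072$ and $\Rdet(1)\geq\frac43$. The last two papers treat the more general online demand strip packing problem, where each item adds its own demand to the load. A longer time horizon was considered for offline demand strip packing \cite{JRT24}, but we are not aware of any study of $b>1$ for the online problems.

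Larger online bins have been studied for standard online bin packing \cite{CW02,EvS07}, and upper bounds for that model carry over to ours. This route gives ratio $1$ only from $b=2$ on. At $b=2$, Next Fit fills every closed bin above $1$. For $b<2$, choose $q$ with $1-\frac1q>\frac b2$ and present many items of size $\frac1q$. An algorithm with ratio close to $1$ must fill a constant fraction of its bins above $b-1+\frac1q$, which is less than $1$. These bins are wasted if equally many items of size $1-\frac1q$ follow. We show that postponing the choice of a bin saves exactly half of this extra capacity.

\subsection{Our results}
Our upper bounds are for deterministic algorithms, and our lower bounds hold for randomized algorithms.
\begin{itemize}
\item For every $b>\frac32$ there is an algorithm of cost at most $\OPT+C$, where $C$ depends only on $b$. For every $b<\frac32$ we have $R(b)>1$. More generally, for every integer $k\geq1$, the threshold for ratio $\frac1k$ is $k+\frac k{k+1}$ (Theorems~\ref{thm:kup} and~\ref{thm:klow}).
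\item For $\frac{21}{16}<b<\frac43$ we have $R(b)=\Rdet(b)=\frac65$, and for $\frac43<b\leq\frac32$ we have $\Rdet(b)\leq\frac3{2b}$ (Theorems~\ref{thm:simple} and~\ref{thm:plateau}). Thus the best ratio jumps from $\frac65$ to below $\frac98$ as $b$ passes $\frac43$, and it equals $1$ at $b=\frac32$.
\item Our main result (Theorems~\ref{thm:low} and~\ref{thm:up}) is that as $\delta\to0^+$, both $R(\frac32-\delta)$ and $\Rdet(\frac32-\delta)$ are
$$1+(2+o(1))\,\frac{\delta}{\ln\ln(1/\delta)}\ .$$
\end{itemize}
The double logarithm has an arithmetic cause. Items slightly smaller than $\frac1{2j}$ crowd the day near the multiples of $\frac1{2j}$, and very small items can keep clear of these points for all $j$ up to about $\sqrt{\ln(1/\delta)}$, but no further.

All the results also hold for online demand strip packing with rational demands in $(0,1]$. We do not determine $R(b)$ for every $b$, and we do not change the known bounds for $b=1$.

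\subsection{Placement rules and tests with large items}

A \emph{rule} for day length $b$ specifies, for each size $s\in(0,1]$, a finitely supported distribution over intervals of length $s$ in $[0,b]$, called \emph{slots}. The \emph{weight} $w_x(s)$ is the probability that $x$ is an interior point of the slot. A \emph{configuration} is a finite multiset of sizes with sum at most $1$. A rule has \emph{value} at most $\rho$ if every configuration has total weight at most $\rho$ at every point $x$.

Spreading each size class over fixed positions is an idea from \cite{EHL,SS21,BEMRV}. Size-dependent distributions, balanced with counters and analyzed one offline bin at a time, are used in \cite{HJSW}. In the next lemma, a slightly longer day absorbs all the rounding.

\begin{lemma}\label{lem:rule}
If some rule for day length $b$ has value at most $\rho$, then for every $b'>b$ there is a deterministic online algorithm with day length $b'$ and cost at most $\rho\cdot\OPT+C$, where $C$ does not depend on the input.
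\end{lemma}
\begin{proof}
Choose $\eps\in(0,1)$ such that $\lambda=(1+\eps)^2+\eps$ satisfies $\lambda b\leq b'$, and stretch the rule by the factor $\lambda$. Now every multiset of total size at most $\lambda$ has weight at most $\rho$ at every point.

Items of size at most $\frac{\eps^2}{1+\eps}$ are \emph{tiny}. They are packed by Next Fit into containers of size $\eps$, so every closed container holds more than $\frac\eps{1+\eps}$. Other sizes are rounded up to integer powers of $1+\eps$. The \emph{objects} to be scheduled are the rounded items and the containers, where a container is scheduled when it is opened. Objects have finitely many sizes.

The $n$-th object of a given size goes to a slot that has so far received fewer than $pn$ objects of this size, where $p$ is the probability of the slot. Such a slot exists, as the counts sum to $n-1$. After $n$ objects, every count is at most $pn+1$. Hence, at any point $x$ that is not an endpoint of a slot, the load exceeds the total weight of the objects by at most a constant. It suffices to consider such points, because the peak is attained on an interval of positive length.

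Consider a bin of an optimal packing whose tiny items have total size $v$. Its rounded items, together with $\lceil(1+\eps)v/\eps\rceil$ containers, have total size at most $1+2\eps\leq\lambda$, and thus weight at most $\rho$. Over all bins, this accounts for every object except possibly one container. So the total weight is at most $\rho\cdot\OPT+1$.
\end{proof}

The lemma extends to rational demands in $(0,1]$ as follows. Round the demands of tiny items up to powers of $1+\eps$, run Next Fit separately for each rounded demand, and give each container that demand. Balance total demands instead of counts. The open containers have total demand at most $\frac{1+\eps}\eps$. The closed ones have total demand at most $(1+\eps)^2/\eps$ times the total area (size times demand) of the tiny items. Cut the items of an optimal schedule into slices of one common demand, and color the resulting interval graph optimally. The last paragraph of the proof applies to each color class, with $\lceil(1+\eps)^2v/\eps\rceil$ containers. All our upper bounds go through Lemma~\ref{lem:rule}, so we do not mention demands again.

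We often use the following \emph{sliding distribution}, with parameters $\ell$ and $n$ such that $ns\leq\ell\leq(n+1)s$. Choose $r\in\{0,\ldots,n\}$ uniformly. Lay out $r$ consecutive slots starting at $0$ and $n-r$ consecutive slots ending at $\ell$, and pick one of these $n$ slots uniformly. Layout $r$ leaves the \emph{gap} $[rs,\ell-(n-r)s]$. The points of $[0,\ell]$ lying in no gap form the \emph{forced set}
\begin{equation}\label{eq:forced}
\bigcup_{r=1}^n\big(\ell-(n+1-r)s,\ rs\big)\ .
\end{equation}
The weight is at most $\frac1n$ on the forced set, and at most $\frac n{n+1}\cdot\frac1n=\frac1{n+1}$ elsewhere.

For lower bounds, we say that an algorithm is \emph{$(\rho,M)$-good} if its expected cost is at most $\rho\cdot\OPT$ for all inputs of total size at least $M$. If $R(b)<\rho$, then some algorithm is $(\rho,M)$-good for all large $M$. A finite set of points is an \emph{$s$-net} if its first point is below $s$, its last point is above $b-s$, and consecutive points are at most $s$ apart. Every interval $[a,a+s)\subseteq[0,b)$ contains a point of such a set. Finally, the continuation with large items from \cite{BDEJ} takes the following form.

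\begin{lemma}\label{lem:test}
Suppose that an input of total size at least $M$ can be split into $n$ sets, each of total size at most $y<1$. Then a $(1+\eta,M)$-good algorithm has expected load at most $\eta n$ on this input at every point of $(b-1+y,\,1-y)$.
\end{lemma}
\begin{proof}
Append $n$ items of size $1-y$. Then $\OPT\leq n$, and each new item covers $(b-1+y,1-y)$ wherever it is placed.
\end{proof}

\section{The overtime thresholds}

In this section $k\geq1$ is an integer and $b_k=k+\frac k{k+1}$. The case $k=1$ gives the threshold $\frac32$.

\subsection{Deterministic online algorithms above the threshold}

For $k=1$ the idea is simple. An item of size $1-y>\frac34$ always covers $(\frac12+y,1-y)$. An item that can share a bin with it has size $s\leq y$, and each of $[0,\frac12+s]$ and $[1-s,\frac32]$ contains slots of this size with total length at least $\frac12$. So the smaller item can be spread thinly while avoiding the points that any such partner must cover. The resulting weights are bounded by well-known dual feasible functions (see \cite{FS01}), which round large sizes up to $1$ and the complementary small sizes down to $0$.

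\begin{theorem}\label{thm:kup}
For every $b>b_k$ there is a deterministic online algorithm with day length $b$ and cost at most $\frac1k\OPT+C$, where $C$ depends only on $b$ and $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rule}, it suffices to give a rule of value at most $\frac1k$ for day length $b_k$. Let $\theta=\frac k{k+1}$ and $\sigma=\frac{b_k}{k+1}=1-\frac1{(k+1)^2}$, so $\sigma>\theta$.

A size $s>\sigma$ is \emph{large}, and it uses the sliding distribution with $\ell=b_k$ and $n=k$. By \eqref{eq:forced}, its forced set $F(s)$ grows with $s$. Its weight is at most $\frac1k$ on $F(s)$, and at most $\frac1{k+1}\leq\frac sk$ elsewhere.

A size $s<1-\sigma$ is \emph{small}. The large size $1-s$ has $k+1$ disjoint gaps, each of length $\theta+ks\geq\theta+s$. Put $\lceil\theta/s\rceil$ non-overlapping slots into each gap, and choose uniformly among all of them. The weight is zero on $F(1-s)$, and at most $\frac s{(k+1)\theta}=\frac sk$ everywhere.

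Any other size $s$ chooses uniformly among $\lfloor b_k/s\rfloor$ non-overlapping slots. Their total length exceeds $b_k-s\geq k$ if $s\leq\theta$, and it is at least $(k+1)s>k$ if $\theta<s\leq\sigma$. So the weight is at most $\frac sk$.

Fix a configuration and a point $x$. Suppose that $x\in F(s)$ for a large item $s$ of the configuration. Every other item has size $t\leq1-s$, so it is small and $F(1-t)\supseteq F(s)$. Its weight at $x$ is zero, and the total weight is at most $\frac1k$. If there is no such large item, every weight is at most $\frac1k$ times the size, and the same bound follows.
\end{proof}

\subsection{Randomized online algorithms below the threshold}

\begin{theorem}\label{thm:klow}
For $1\leq b<b_k$ we have $R(b)>\frac1k$.
\end{theorem}
\begin{proof}
By monotonicity we may assume $b\geq k$. As $(k+1)(b-k)<k$, there is an integer $q$ such that $s=1-\frac1q$ satisfies $(k+1)s>b$ and $\gamma:=(k+1)(b-ks)<k$. Let $F$ be the set \eqref{eq:forced} for $\ell=b$ and $n=k$. Its complement in $[0,b]$ has measure $\gamma$.

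Let $\eta>0$, consider a $(\frac1k+\eta,M)$-good algorithm, and present $qM$ items of size $\frac1q$. Let $Mf(x)$ be their expected load at $x$. Then $\int_0^bf=1$ and $f\leq\frac1k+\eta$. Next present $qM$ items of size $s$, so that $\OPT=qM$. For $0<u<(k+1)s-b$, the points $rs-u$ with $1\leq r\leq k$ form an $s$-net. Summing their expected loads gives
$$qM+M\sum_{r=1}^kf(rs-u)\leq k\Big(\frac1k+\eta\Big)qM\ .$$
Integrating over $u$, whose range has length at most $1$, we get $\int_Ff\leq kq\eta$. Therefore $1\leq kq\eta+(\frac1k+\eta)\gamma$, that is, $\eta\geq\frac{1-\gamma/k}{kq+\gamma}$. This positive bound depends only on $b$ and $k$.
\end{proof}

Items of size $1$ show that $R(b)\geq\frac1k$ for $b<k+1$. Hence $R(b)=\Rdet(b)=\frac1k$ for $b_k<b<k+1$.

\section{Workdays of length at most $\frac32$}

From now on $1\leq b\leq\frac32$ and $\theta=b-1$. All our rules are symmetric about $\frac b2$, so we only check weights at points $x\leq\frac b2$.

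A distribution is \emph{mirrored} if a slot is chosen inside $[0,\frac b2]$ and then reflected about $\frac b2$ with probability $\frac12$. The \emph{grid slots} for size $s$ are $[(i-1)s,is]$ for $i\geq1$. The \emph{two-slot} distribution is uniform over $[0,s]$ and $[b-s,b]$. For $s\leq\frac b3$, the \emph{three-slot} distribution is uniform over these two slots and the slot centered at $\frac b2$; its weights are at most $\frac13$.

The \emph{core} of an item of size $s$ is $(b-s,s)$, which is empty for $s\leq\frac b2$. Outside the core, the two-slot distribution has weights at most $\frac12$. A configuration \emph{blocks} $x\leq\frac b2$ if $x$ lies in the core of one of its items. In that case
\begin{equation}\label{eq:block}
x=\theta+y\ \mbox{ with }\ 0<y\leq1-\tfrac b2\ ,\ \mbox{ and the other items have total size below } y\ .
\end{equation}

\subsection{Warm-up: explicit bounds around $b=\frac43$}

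\begin{lemma}\label{lem:grid}
Let $\rho=\frac3{2b}$. Every size $s\leq\frac b4$ has a mirrored distribution such that $w_x(s)\leq\rho s$ for all $x$, and $w_x(s)\leq(\rho-1)\frac sy$ whenever $x=\theta+y\leq\frac b2$ and $y>s$.
\end{lemma}
\begin{proof}
Choose the grid slot containing a uniform point of $[0,\frac b3]$, and mirror. The last slot used ends before $\frac b3+s\leq\frac b2$ if $s\leq\frac b6$, and at $2s\leq\frac b2$ otherwise. A grid slot that meets $[0,\frac b3]$ in length $c$ gets probability $\rho c\leq\rho s$.

Let $\tau=\frac b3-\theta=1-\frac1\rho$. Suppose that $\theta+y$, with $y>s$, is interior to a slot $[\theta+\alpha,\theta+\alpha+s]$ for which $c>0$. Then $\alpha>0$ and $c=\min\{s,\tau-\alpha\}$, so $c\leq\tau$ and $y<\alpha+s\leq\tau-c+s$. Thus
$$cy\leq c(\tau-c+s)=\tau s-(\tau-c)(s-c)\leq\tau s\ ,$$
and $\rho c\leq\rho\tau\frac sy=(\rho-1)\frac sy$.
\end{proof}

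\begin{theorem}\label{thm:simple}
For $\frac43<b\leq\frac32$ we have $\Rdet(b)\leq\frac3{2b}$.
\end{theorem}
\begin{proof}
We give a rule of value at most $\rho=\frac3{2b}$ for each $b\in[\frac43,\frac32]$. The theorem follows by applying Lemma~\ref{lem:rule} to day lengths that increase to $b$.

Use Lemma~\ref{lem:grid} for $s\leq\frac b4$, three slots for $\frac b4<s\leq\frac b3$, and two slots for $s>\frac b3$. Outside its core, an item of size $s$ has weight at most $\rho s$. This settles configurations that do not block $x$. In case \eqref{eq:block} we have $y\leq1-\frac b2\leq\frac b4$, so by Lemma~\ref{lem:grid} the other items have total weight at most $\rho-1$.
\end{proof}

The lower bound in the next theorem uses the input of Smedira and Shmoys \cite{SS21}. It turns out that this input remains hard for all $b<\frac43$, and that near $\frac43$ no input is harder.

\begin{theorem}\label{thm:plateau}
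We have $R(b)\geq\frac65$ for $b<\frac43$, and $\Rdet(b)\leq\frac65$ for $b>\frac{21}{16}$.
\end{theorem}
\begin{proof}
Let $b<\frac43$, and present $3M$ items of size $\frac13$ to a $(1+\eta,M)$-good algorithm. The points $\frac b2$ and $\frac b2\pm\frac13$ form a $\frac13$-net. The expected load is at most $(1+\eta)M$ at each outer point, and at most $3\eta M$ at $\frac b2$ by Lemma~\ref{lem:test}. Hence $3\leq2(1+\eta)+3\eta$, and $\eta\geq\frac15$.

For the upper bound we give a rule of value at most $\frac65$ for $b=\frac{21}{16}$. Measure lengths in units of $\frac1{64}$. The day has length $84$, configurations have total size at most $64$, and $\theta=20$.
\begin{itemize}
\item A size $s<1$ is \emph{dust}. Fill $[0,20]$ and $[22,\frac{92}3]$ with as many non-overlapping slots as possible, choose one uniformly, and mirror. These slots have total length at least $20+\frac{26}3-2=\frac{80}3$, so the weight is at most $\frac{3s}{160}$.
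\item A size $21<s<22$ is \emph{critical}. The slot $[0,s]$ and its reflection get probability $\frac3{10}$ each, the slot $[20,20+s]$ and its reflection get $\frac1{10}$ each, and the centered slot gets $\frac15$. For $x\leq42$, the weight is at most $\frac25$ if $x\in(20,22)$, and at most $\frac3{10}\leq\frac s{56}$ otherwise.
\item We use Lemma~\ref{lem:grid} (with $\rho=\frac87$) for $1\leq s\leq21$, three slots for $22\leq s\leq28$, and two slots for $s>28$. Outside the core, these weights are at most $\frac s{56}$.
\end{itemize}

Suppose that a configuration does not block $x$. If $x\notin(20,22)$, every weight is at most $\frac{3s}{160}$, and the total is at most $\frac65$. If $x\in(20,22)$, dust has weight zero. Let $c$ be the number of critical items. For $c=3$ all other items are dust, and the total is at most $\frac65$. For $c\leq2$ it is at most $\frac{2c}5+\frac{64-21c}{56}=\frac87+\frac c{40}<\frac65$.

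Suppose now that it blocks $x=20+y$, where $y\leq22$. We show that the other items have total weight at most $\frac15$. If one of them is critical, its size is below $y$, so only its centered slot can cover $x$. The remaining ones are then dust, with weight zero as $x>41$. If none is critical, each has weight at most $\frac s{5y}$. For $s\geq1$ this follows from Lemma~\ref{lem:grid}. For dust, the weight is zero when $y\geq\frac{32}3$, and $\frac{3s}{160}\leq\frac s{5y}$ otherwise. By \eqref{eq:block} the sum is at most $\frac15$.
\end{proof}

\subsection{A lower bound for randomized algorithms near $b=\frac32$}

In the rest of the paper $b=\frac32-\delta$, so $\theta=\frac12-\delta$, and we write $L=\ln(1/\delta)$.

The lower bound has two steps. The first follows \cite{BDEJ}, and shows that very small items must use nearly all the permitted load in the two outer parts of the day. The second inserts a phase of items slightly smaller than $\frac1{2j}$, and shows that the very small items must leave room near the multiples of $\frac1{2j}$. For different primes $j$, this room is needed at different places.

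\begin{theorem}\label{thm:low}
As $\delta\to0^+$, we have $R(\frac32-\delta)\geq1+(2-o(1))\frac\delta{\ln\ln(1/\delta)}$.
\end{theorem}
\begin{proof}
Fix a rational $\eps\in(0,\frac1{10})$, and let $\delta$ be sufficiently small in terms of $\eps$. By monotonicity we may take $\delta$ rational. Let
$$\eta=\frac{2(1-5\eps)\delta}{\ln L}\qquad\mbox{and}\qquad J=L^{1/2+\eps}\ ,$$
and suppose that some algorithm is $(1+\eta,M)$-good for all large $M$.

Every input starts with $MN$ items of size $\frac1N$, called \emph{sand}. We use finitely many inputs and partitions, all with rational parameters, so we can choose $N$ and then $M$ such that all numbers of items and sets below are integers. Let $Mf(x)$ be the expected load of the sand, and let $h=1+\eta-f$. Then $\int_0^bf=1$ and $0\leq h\leq2$. Let $O=(0,\theta)\cup(1,b)$. We bound $\int_Oh$ from both sides.

\medskip\noindent\emph{Step 1.} Let $i^*=\lceil\log_2(1/\delta)\rceil$. For $2\leq i\leq i^*$, Lemma~\ref{lem:test} gives $f\leq2^i\eta$ on $(\theta+2^{-i},1-2^{-i})$. So the points of $(\theta,1)$ whose distance from $\{\theta,1\}$ is in $(2^{-i},2^{-i+1}]$ contribute at most $2\eta$ to $\int_\theta^1f$. The remaining points of $(\theta,1)$ have distance at most $\delta$, and contribute at most $4\delta$. Since $O$ has measure $1-2\delta$,
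\begin{equation}\label{eq:slack}
\int_Oh=(1+\eta)(1-2\delta)-1+\int_\theta^1f\leq\eta+2\delta+2\eta i^*\leq\delta L\ .
\end{equation}

\medskip\noindent\emph{Step 2.} Fix a prime $j\in[\frac J2,J]$. Let $v=2(1-\eps)\delta$, $B=\frac Mv$, and $s=\frac{1-v}{2j}$, so that $js=\theta+\eps\delta$. After the sand, present $2jB$ items of size $s$, and let $Bg(x)$ be their expected load. The whole input splits into $2jB$ sets of total size $\frac1{2j}$, each consisting of one new item and some sand. Thus $\OPT=B$. Merging these sets $m$ at a time and applying Lemma~\ref{lem:test}, we get
\begin{equation}\label{eq:g}
g+vf\leq1+\eta\ \mbox{ everywhere},\qquad g\leq\frac{2j\eta}m\ \mbox{ on }\Big(\theta+\frac m{2j},1-\frac m{2j}\Big)\ \mbox{ for }1\leq m\leq j\ .
\end{equation}

Fix $u\in(0,\frac{\eps\delta}2)$ and let $x_i=is-u$ for $i\geq1$. The points $x_i\leq\frac b2$, their reflections $b-x_i$, and $\frac b2$ form an $s$-net, so the values of $g$ at these points sum to at least $2j$. If $m\geq1$ and $x_{j+m}\leq\frac b2$, then $m\leq j$ and
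$$x_{j+m}-\theta>\frac{\eps\delta}2+\frac m{2j}-\frac{mv}{2j}\geq\frac{\max\{1,m-1\}}{2j}\ .$$
Here we used $j\geq\frac2\eps$ for $m=1$, and $jv\leq1$ for $m\geq2$. By \eqref{eq:g}, these points, their reflections, and $\frac b2$ contribute at most
$$2j\eta\Big(1+2+2\sum_{m=1}^j\frac1m\Big)\leq2j\eta(2\ln j+5)$$
to the sum. For the other $2j$ points we use the first part of \eqref{eq:g}. After rearranging, we obtain
$$\frac1{2j}\sum_{i=1}^j\big(f(x_i)+f(b-x_i)\big)\leq\frac{\eta(2\ln j+6)}v\leq\frac{1-5\eps}{1-\eps}\Big(1+2\eps+\frac6{\ln L}\Big)\leq1-\eps\ .$$
Dropping $i=j$, we conclude that $\sum_{i<j}\big(h(x_i)+h(b-x_i)\big)\geq2j\eps-4\geq j\eps$.

As $u$ varies, $x_i$ stays in $A_{i,j}=(\frac i{2j}-\delta,\frac i{2j})$ for each $i<j$. Integrating over $u$ shows that the integrals of $h$ over $A_{1,j},\ldots,A_{j-1,j}$ and their reflections sum to at least $\frac12j\eps^2\delta$.

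\medskip
Now let $j$ range over the primes in $[\frac J2,J]$. The fractions $\frac i{2j}$ with $1\leq i<j$ are distinct, they are at least $\frac1{2J^2}>\delta$ apart, and they lie in $[\frac1{2J},\frac12-\frac1{2J}]$. So the intervals $A_{i,j}$ and their reflections are disjoint subsets of $O$. By the prime number theorem, there are at least $\frac J{3\ln J}$ such primes. Hence
$$\int_Oh\geq\frac{\eps^2\delta J^2}{12\ln J}=\frac{\eps^2\delta L^{1+2\eps}}{12\ln J}\ ,$$
which contradicts \eqref{eq:slack} for small $\delta$. Thus $R(b)\geq1+\eta$, and $\eps$ can be arbitrarily small.
\end{proof}

\subsection{A matching deterministic algorithm near $b=\frac32$}

The rule gives every item a \emph{nominal weight}, which is a unit fraction and at most $\frac1{1-2\delta}$ times its size. The nominal weights of a configuration may sum to slightly more than $1$. However, a sum of unit fractions can exceed $1$ by so little only if its common denominator is huge. We therefore give items with large denominators a discount, roughly proportional to the logarithm of the denominator, and these discounts cancel the excess.

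\begin{theorem}\label{thm:up}
As $\delta\to0^+$, we have $\Rdet(\frac32-\delta)\leq1+(2+o(1))\frac\delta{\ln\ln(1/\delta)}$.
\end{theorem}
\begin{proof}
Let $\delta$ be sufficiently small, and let
$$J=\Big\lfloor\frac{\sqrt L}{\ln L}\Big\rfloor\ ,\qquad\eta=\delta\cdot\frac{1/\ln J+18/(\ln L)^2}{1-3/\ln J}=(2+o(1))\frac\delta{\ln L}<\delta\ .$$
We give a rule of value at most $1+\eta$ for day length $\frac32-\delta$. The theorem follows from Lemma~\ref{lem:rule}, applied to the rule for $\delta+\delta^2$ in place of $\delta$.

Let $S\subseteq[0,\frac12]$ be the union of the intervals $[\frac i{2j}-\delta,\frac i{2j}]$ over $1\leq i\leq j\leq J$. There are at most $J^2$ of them. The \emph{class} of a size $s<\frac13$ is $j=\lceil\theta/s\rceil\geq2$, so $\theta\leq js<\theta+s$. Such a size is \emph{fine} if $j>J$. The nominal weight $\nu(s)$ is $\frac12$ for $s>\frac b3$, it is $\frac13$ for $\frac13\leq s\leq\frac b3$, and it is $\frac1{2j}$ for a size of class $j$. In all cases
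\begin{equation}\label{eq:nominal}
\nu(s)\leq\frac s{1-2\delta}\ .
\end{equation}
Let $\Lambda(s)=\ln(1/\max\{s,\delta\})$. The rule will have the following properties for every $x\leq\frac b2$ outside the core of $s$.
\begin{itemize}
\item[(P1)] If $x\notin S$, then $w_x(s)\leq s$.
\item[(P2)] If $x\in S$, then $w_x(s)\leq\nu(s)$. If moreover $s$ is fine, then $w_x(s)\leq\max\{0,\nu(s)-6\delta\Lambda(s)/L\}$.
\item[(P3)] If $x=\theta+y$ with $y>s$, then $w_x(s)\leq\eta\frac sy$.
\end{itemize}

\noindent\emph{Sizes $s\geq\frac13$.} Property (P3) is vacuous here, since $y\leq\frac14+\frac\delta2$. Use two slots for $s\geq\frac12$, and three slots for $\frac13\leq s\leq\frac b3$. In both cases the weight outside the core is at most $\nu(s)\leq s$. For $\frac b3<s<\frac12$, use the sliding distribution with $\ell=b$ and $n=2$, which is symmetric. The part of its forced set in $[0,\frac b2]$ is $(b-2s,s)\subseteq[\frac12-\delta,\frac12]\subseteq S$. The weight is at most $\frac12$ there, and at most $\frac13\leq s$ on the rest of $[0,\frac b2]$.

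\medskip\noindent\emph{Sizes of class $j\leq J$.} If $s\geq\frac1{2j}$, choose uniformly among the first $j$ grid slots, and mirror. These slots end before $\frac b2$: for $s<\frac14$ we have $js<\theta+\frac14<\frac b2$, and otherwise $j=2$ and $js<\frac23$. The weight is at most $\nu(s)\leq s$.

If $s<\frac1{2j}$, use the sliding distribution with $\ell=\theta+s<\frac b2$ and $n=j$, and mirror. The forced set consists of the intervals
$$\big(\theta-(j-i)s,\ is\big)\subseteq\Big[\frac i{2j}-\delta,\frac i{2j}\Big]\subseteq S\ ,\qquad1\leq i\leq j\ .$$
The weight is at most $\frac1{2j}$ there. On the rest of $[0,\frac b2]$ it is at most $\frac1{2j+2}\leq\frac\theta j\leq s$, because $2\delta(j+1)\leq1$. In both cases the unreflected slots lie in $[0,\theta+s]$, so the weight in (P3) is zero.

\medskip\noindent\emph{Fine sizes.} Here $s<\frac1{2J}$, so $\Lambda=\Lambda(s)\geq\ln J$. We assign probabilities with sum $\frac12$ to grid slots in $[0,\frac b2]$, and the same probabilities to their reflections. Let $d=\min\{\frac\theta j,6\delta\Lambda/L\}$. Each of the first $j$ grid slots gets $\frac\theta j-d$ if it meets $S$, and $\frac\theta j$ otherwise. These slots lie in $[0,\theta+s]$, and $\frac\theta j\leq\min\{s,\nu(s)\}$, so they respect (P1)--(P3).

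At most $J^2(2+\frac\delta s)$ slots meet $S$, and their total discount is at most $18J^2\delta\Lambda/L$. For $s\geq\delta$ this follows from $d\leq6\delta\Lambda/L$, and for $s<\delta$ it follows from $d\leq s$ and $\Lambda=L$. Since $\theta=\frac12-\delta$, the probability still to be assigned is at most
\begin{equation}\label{eq:missing}
\delta+\frac{18J^2\delta\Lambda}L\leq\delta\Lambda\Big(\frac1{\ln J}+\frac{18}{(\ln L)^2}\Big)=\eta\Lambda\Big(1-\frac3{\ln J}\Big)\leq\eta(\Lambda-3)\ .
\end{equation}

We place it closer to the middle of the day. For each integer $m$ with $2+\frac\delta s\leq m\leq\frac1{4s}$, allow grid slot $j+m-1$ a probability of up to $\frac\eta m$. This slot starts at or after $\theta+(m-2)s\geq\frac12$, so its interior avoids $S$. It ends before $\theta+ms<\frac b2$, so every interior point $\theta+y$ satisfies $\frac\eta m\leq\eta\frac sy$. Also $\frac\eta m\leq\frac\delta m\leq s$. Thus (P1)--(P3) still hold. The allowances sum to at least
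$$\eta\ln\frac{1/(4s)}{3+\delta/s}=\eta\ln\frac1{12s+4\delta}\geq\eta(\Lambda-\ln16)\geq\eta(\Lambda-3)\ ,$$
which suffices by \eqref{eq:missing}. This completes the rule.

\medskip\noindent\emph{The value of the rule.} Fix a configuration and a point $x\leq\frac b2$. If the configuration blocks $x$, its weight is at most $1+\eta$ by \eqref{eq:block} and (P3). If it does not block $x$ and $x\notin S$, its weight is at most $1$ by (P1).

In the remaining case, $x\in S$ and (P2) applies to all items. Discard the items of weight zero. By (P2) and \eqref{eq:nominal}, this removes all fine items smaller than $\delta$, so the remaining fine items have $\Lambda(s)=\ln\frac1s$. Let $T$ be the total nominal weight of the remaining items. By \eqref{eq:nominal}, $T\leq1+3\delta$. If $T\leq1$ we are done, so suppose that $T>1$.

Let $Q=(2J)!\cdot\prod\frac1{\nu(s)}$, where the product is over the remaining fine items, with multiplicity. The nominal weights of the other items have denominators at most $2J$, so $QT$ is an integer. Hence $\frac1Q\leq T-1\leq3\delta$. Since $\ln((2J)!)=O(\sqrt L)$, we get
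$$\sum_{s\ \mathrm{fine}}\ln\frac1{\nu(s)}\geq L-\ln3-\ln((2J)!)\geq\frac{3L}4\ .$$
A fine size satisfies $\frac1{\nu(s)}=2j<\frac1s+2\leq s^{-3/2}$, so $\sum_{s\ \mathrm{fine}}\Lambda(s)\geq\frac L2$. By (P2), the weight of the configuration is at most $T-\frac{6\delta}L\cdot\frac L2\leq1$.
\end{proof}

\end{document}
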